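# How Long Can Beam Search Take to Succeed? Horizons for Linear Ranking Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beam search limits the memory of a search, but not the number of its steps. We ask how long a beam search guided by a linear ranking function can run on a finite state graph and still reach a goal, when features such as plan cost accumulate along paths. Consider $n$ states, integer edge scores of magnitude at most $W\ge n$, and a beam width $6\le b\le n^{1/3}$. We show that the answer is $W^{n^{\Theta(b)}}$ for breadth-first beam search and $W^{\Theta(b)}$ for best-first beam search. Thus the length of the plan returned by breadth-first beam search can be doubly exponential in the beam width, although a plan with fewer than $n$ steps exists. The matching upper bound comes from a structure theorem: at every width, the beam trajectory is eventually periodic up to linear drift in the scores. Consequently, one can decide whether a given rational weight vector will ever lead the search to a goal.

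**Keywords:** beam search, linear ranking functions, automated planning, plan length, termination

## 1. Introduction

Beam search explores a large space while holding only $b$ nodes at a time. On a graph with cycles it can therefore wander for a long time, or forever. A planner built on it must at some point give up, and one would like to know when this can be done without losing a solution.

Xu, Fern, and Yoon (2009) study how to learn linear ranking functions for two versions of the method, breadth-first and best-first. They treat the duration of the two differently. Their best-first learning problem has an explicit horizon, their best-first convergence theorem assumes finite trees, and their best-first learner tended to stall in practice. Breadth-first training needs no horizon, because the target paths fix the depth. At test time there are no target paths, however, and breadth-first search can also run long. In their DriverLog experiments, the median plan has 6801 steps at width 1 and 275 steps at width 100.

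This paper determines how large a horizon each version needs. If features depend only on the current state, there are at most $(n+1)^b$ distinguishable beams, and a successful search never repeats one. We also allow features that are summed along the path, such as plan cost or the counts used in structured classification (Daumé III and Marcu, 2005). Score differences within the beam can then grow without limit, and it is not evident that any computable horizon exists.

Our analysis of breadth-first search shows that one does. Every trajectory becomes periodic up to drift within $(nbW)^{O(b(4n+1)^b)}$ steps. We then show that the double exponential is necessary, by making the beam carry out nested multiplications with its score differences. Our analysis of best-first search gives a horizon of only $(nW)^{O(b)}$, which is again tight for $W\ge n$. In the worst case, then, breadth-first search needs by far the larger horizon.

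We know of no earlier bounds on these horizons. Learning guarantees for beam search assume a bounded depth (Xu et al., 2009; Negrinho et al., 2018). Welleck et al. (2020) show that beam decoding of a recurrent language model may fail to terminate, and Lemons et al. (2022) address the fact that a wider beam can return a costlier solution. Without pruning, the best scores in a strongly connected graph are eventually periodic up to drift (Cohen et al., 1985), with explicit transient bounds (Hartmann and Arguelles, 1999). That theory does not cover pruning by rank, but we borrow its normalization by cycle means.

Several other ideas have precedents. Our induction, which sets aside a quantity that has become large, resembles that of Rackoff (1978). Our lower bound combines nested counting in the style of Lipton (1976) with signals of different speeds, as used in cellular automata (Mazoyer and Terrier, 1999). Our best-first argument adapts loop detection for deterministic pushdown automata (Ginsburg and Greibach, 1966).

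Section 2 defines the problem and states the main theorem. Sections 3 and 4 treat breadth-first and best-first search. Section 5 draws consequences for planning and learning, and Section 6 lists what remains open.

## 2. Problem Setup

We first describe the search spaces and the two search procedures, and then define their horizons.

### 2.1 Beam Search

A *state graph* is a finite directed graph on $n\ge2$ states, with loops and parallel edges allowed. It has a start state, a set of goal states, an ordering of its edges, and a feature vector $\phi(e)\in\mathbb Z^m$ on each edge.

The *nodes* of its search space are the walks from the start state. The children of a node are its one-edge extensions, and $f(v)$ is the sum of $\phi$ over the edges of $v$. This includes any feature $\psi$ of the current state: up to a constant, it is obtained by placing $\psi(q')-\psi(q)$ on each edge from $q$ to $q'$.

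A rational weight vector $w$ gives each node the *score* $\sigma(v)=w\cdot f(v)$. After scaling $w$, the edge scores $\sigma(e)=w\cdot\phi(e)$ are integers, and we let the integer $W\ge1$ bound their magnitudes. Higher scores rank higher. Ties are broken lexicographically, by the first edge at which two walks differ.

Both procedures are those of Xu et al. (2009). The initial beam $B_0$ contains the empty walk, and $B_{t+1}$ consists of the $b$ highest ranked *candidates*, or all of them if there are fewer.

- In *breadth-first* beam search, the candidates are the children of all nodes of $B_t$.
- In *best-first* beam search, they are obtained from $B_t$ by replacing its highest ranked node with that node's children.

Neither procedure keeps a list of visited states.

The *spread* of a beam is its highest score minus its lowest. Its *configuration* lists, in lexicographic order of the nodes, each node's end state and its score relative to the highest. Children inherit the lexicographic position of their parent, so a configuration determines the next configuration and the change in the highest score. There are at most

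$$(n(X+1)+1)^b \tag{1}$$

configurations of spread at most $X$.

### 2.2 Horizons

A search *succeeds at time $t$* if $B_t$ is the first beam containing a node that ends in a goal state. A successful search repeats no configuration up to that time. For breadth-first search, $t$ is the length of the returned plan.

**Definition 1 (Horizon)** *$H_{\rm BR}(n,W,b)$ is the latest time at which breadth-first beam search of width $b$ succeeds, over all state graphs with at most $n$ states and integer edge scores of magnitude at most $W$. $H_{\rm BST}(n,W,b)$ is the same quantity for best-first beam search.*

**Theorem 2** *For all sufficiently large $n$, all $W\ge n$, and all $6\le b\le n^{1/3}$,*

$$H_{\rm BR}(n,W,b)=W^{n^{\Theta(b)}},\qquad H_{\rm BST}(n,W,b)=W^{\Theta(b)},$$

*where the implied constants are absolute.*

The four bounds are proved separately and combined at the end of Section 4. The upper bounds will hold for all values of the parameters.

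#### 2.2.1 An Example

Let the start state have an edge of score $W$ to a state $q$ and an edge of score $0$ to a state $q'$. Give $q$ a loop of score $0$. Give $q'$ a loop of score $1$ and an edge of score $0$ to the goal.

Breadth-first search of width 2 prunes the goal until the walk at $q'$ has caught up with the walk at $q$. The beam shows the same two states for about $W$ steps and then succeeds, so repeated states do not signal failure. If the goal edge is deleted, the search fails without ever repeating a configuration.

## 3. Breadth-First Beam Search

We begin with the upper bound, whose proof identifies the mechanism that the lower bound exploits.

### 3.1 Upper Bound

In this subsection we let the search continue past goal states.

**Definition 3 (Regularity)** *A sequence $(U_t)$ of sets of nodes is regular from time $t_1$ with period $p$ if, for each $t\ge t_1$, there are states $q_i$ and integers $x_i,\lambda_i$ with the following property. For every $j\ge0$, the end states and scores of the nodes of $U_{t+jp}$ are, with multiplicity, the pairs $(q_i,\,x_i+j\lambda_i)$.*

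Regularity is preserved if $t_1$ is increased or $p$ is replaced by a multiple.

Call a state *live* if an infinite walk starts there, and call a node live if its end state is live. The start of any walk with $n$ edges is live, and so is every ancestor of a live node.

A simple cycle is *isolated* if every edge out of its states, other than the cycle's own edges, leads to a state that is not live. Distinct isolated cycles are disjoint. The *speed* of an isolated cycle is its mean edge score. Let $\kappa\le n$ be the number of distinct speeds.

**Theorem 4** *Every breadth-first beam trajectory is regular, with starting time and period at most $(nbW)^{O(b(4\kappa+1)^b)}$. A search that succeeds does so within a bound of the same form.*

The second statement follows from the first, since the end states of a regular trajectory repeat periodically.

To permit induction, we let the width vary. A *run* starts from any set $B_0$ of at most $b$ walks of equal length and keeps the $b_t$ highest ranked candidates at each time $t\ge1$. It has *order* $\beta\le b$ if all capacities $b_t$ lie in $\{0,\dots,\beta\}$ and form a periodic sequence with period at most $n^{b-\beta}$. Ordinary search is a run of order $b$.

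Fix a run. Let $\tau$ be the last time at which the beam has a live node, allowing $\tau=-1$ and $\tau=\infty$. If $\tau$ is finite, then $B_{\tau+1+n}$ is empty. For $t\le\tau$, let $M_t$ be the highest score of a live node in $B_t$. We have

$$|M_{t+1}-M_t|\le W\qquad(t<\tau).$$

The upper estimate holds because a live node has a live parent. For the lower estimate, the best live node of $B_t$ has a live child of score at least $M_t-W$. That child is either kept or outranked by all of $B_{t+1}$, which contains a live node.

Define the *lag* of a descendant $v$ of $B_0$ at time $t\le\tau$ to be $M_t-\sigma(v)$. The lags of a parent and child differ by at most $2W$.

Put $K=(b+1)n\ge 2n$. A time $0\le t\le\tau$ is *loose* if some node of $B_t$ has lag greater than $6KW$, and *tight* otherwise. For $n\le t\le\tau$, every node of $B_t$ has a live ancestor in $B_{t-n}$ and hence has lag at least $-2nW$. The spread at a tight time $t\ge n$ is therefore at most $7KW$.

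It remains to understand long stretches of loose times. Call $t$ *interior* if all of $t-n,\dots,t+K$ are loose.

**Lemma 5** *Let $t$ be interior, and let $v\in B_t$ have lag at most $6nW$. Then all descendants of $v$ within $n$ steps are kept. If $v$ is live, it ends on an isolated cycle.*

**Proof** Let $v'$ be $v$ or an ancestor of $v$ at most $n$ steps earlier. Its lag is at most $8nW\le4KW$. Its descendants within $K$ steps have lag at most $6KW$ and occur at loose times. By induction on the number of steps, each is a candidate that outscores a member of the beam, so each is kept. Taking $v'=v$ proves the first claim.

The last $n$ edges of $v$ traverse a simple cycle, starting from some such ancestor $v'$. Suppose this cycle is not isolated, and let $e$ be an edge outside it that leads from one of its states to a live state. For $i=0,\dots,b$, extend $v'$ by going around the cycle $i$ times, continuing along it to $e$, taking $e$, and then walking forever.

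These $b+1$ extensions first leave the cycle at different times, all within $K$ steps. So $v'$ has $b+1$ descendants in a single beam, which is impossible. The cycle is therefore isolated, and a live $v$ cannot have left it. ■

A *reign* is an interval of interior times with nodes $v_t\in B_t$, each of lag at most $4nW$, such that $v_t$ ends on an isolated cycle and $v_{t+1}$ is its child along that cycle.

**Lemma 6** *Every interval of interior times, finite or infinite, can be divided into at most $\kappa$ reigns.*

**Proof** Consider an isolated cycle of speed $\mu$, with states $q_0,q_1,\dots$ and edges $e_0,e_1,\dots$, and set $\eta(q_i)=\sum_{j<i}(\mu-\sigma(e_j))$. Then $|\eta|\le2nW$. Give a node $v$ ending at $q_i$ the *adjusted score* $\sigma(v)+\eta(q_i)$. Each step along the cycle raises the adjusted score by exactly $\mu$.

For interior $t$, let $a_t$ be the highest adjusted score in $B_t$. By Lemma 5, the best live node ends on an isolated cycle. Hence $a_t$ exists, and any node attaining it has lag at most $4nW$.

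Choose $v_t$ attaining $a_t$. Its child along the cycle is kept, by Lemma 5. Take this child as $v_{t+1}$ whenever it attains $a_{t+1}$.

Otherwise, start a new reign with any $v_{t+1}$ attaining $a_{t+1}$. Its parent is live and has lag at most $6nW$, so the parent ends on an isolated cycle. Since $v_{t+1}$ is live, it continues along that cycle. Writing $\mu(v)$ for the speed of the cycle on which $v$ ends, we obtain

$$a_t+\mu(v_t)<a_{t+1}\le a_t+\mu(v_{t+1}).$$

Each new reign therefore has a strictly greater speed. ■

During a reign, the descendants of the leading node occupy a periodic number of places in the beam, and the remaining nodes form a narrower run. Set

$$S=n^b\,(n(7KW+1)+1)^b,\qquad R=\max\{162n^3W^4,\;36nKW^2(1+7KWS)\},$$

and let $A_\beta=R^{(4\kappa+1)^\beta}$. Since $R=(nbW)^{O(b)}$, Theorem 4 is the case $\beta=b$, $X=1$ of the next lemma.

**Lemma 7** *Let $X\ge1$ be an integer. A run of order $\beta$ with initial spread at most $X$ is regular from time $A_\beta X$, with period at most $A_\beta$.*

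**Proof** For $\beta=0$, the beam is empty from time 1. Let $\beta\ge1$, assume the lemma for order $\beta-1$, and write $A=A_{\beta-1}\ge R$.

If the spread at time $t_0$ is at most an integer $Y\ge1$, call $\theta(t)=Y+2W(t-t_0)$ a *clock* for $t\ge t_0$. We use three properties of a clock:

- Any two descendants of $B_{t_0}$ at time $t$ differ in score by at most $\theta(t)$.
- The elapsed time $t-t_0$ is at most $\theta(t)$.
- For $y\ge1$, advancing from $t$ by at most $y\,\theta(t)$ steps multiplies the clock by at most $3Wy$.

*Step 1: one reign.* Suppose a reign begins at time $s\ge t_0$. We show that there is a time $t_2$ with $\theta(t_2)\le A^4\theta(s)$ such that either the reign ends before $t_2$, or the run is regular from $t_2$ with period at most $nA$. If the reign ends before $s+n$, take $t_2=s+n$. Assume it does not.

Let $c\le n$ be the length of the reign's cycle, and extend the sequence $v_t$ along this cycle forever. For $t\ge s+n$, let $F_t$ be the set of all descendants of $v_s$ at time $t$, whether kept or not.

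The ancestor at time $t-n$ of any member of $F_t$ is live, so it equals $v_{t-n}$. Hence $(F_t)$ is regular from $s+n$ with period $c$, and $|F_t|\ge1$ has period $c$. For $t$ within the reign, Lemma 5 gives $F_t\subseteq B_t$, and all members of $F_t$ have lag at most $6nW$.

Let $(B'_t)$ be the run that starts at time $s+n$ from $B_{s+n}\setminus F_{s+n}$ and has capacities $\max(0,b_t-|F_t|)$. It has order $\beta-1$. Call a time $t\ge s+n$ *safe* if some node of $B'_t$ scores lower than every node of $F_t$. We make two observations.

(a) Within the reign, $B_t=F_t\cup B'_t$ and $t$ is safe. The equality follows by induction: all of $F_t$ is kept, and the remaining places go to the best children of $B'_{t-1}$. Safety follows because $t$ is loose.

(b) If $B_{t-1}=F_{t-1}\cup B'_{t-1}$ and $t$ is safe, then $B_t=F_t\cup B'_t$, even after the reign. Indeed, $B'_t$ is nonempty, so its capacity is $b_t-|F_t|$. Every child of $B'_{t-1}$ that it excludes ranks below all of $B'_t$, and hence below all of $F_t$.

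By the induction hypothesis, $(B'_t)$ and $(F_t)$ are both regular from $t_1=s+n+A\,\theta(s+n)$, with a common period $p\le nA$.

Fix $t\in[t_1,t_1+p)$. Each score difference between a node of $B'_{t+jp}$ and a node of $F_{t+jp}$ has the form $x+j\lambda$, where $\lambda$ is an integer and $|x|\le\theta(t_1+p)$. Its sign is the same for all $j>\theta(t_1+p)$. Whether $t+jp$ is safe is therefore also the same for all such $j$. Put

$$t_2=t_1+p\,(\theta(t_1+p)+2).$$

If the reign includes $t_2$, then by (a) every time from $s+n$ to $t_2$ is safe, and so all later times are safe. By (b), $B_t=F_t\cup B'_t$ forever, and the run is regular from $t_1$ with period $p$.

The four advances $s\to s+n\to t_1\to t_1+p\to t_2$ have $y=n,\,A,\,p,\,2p$ respectively. Together they multiply the clock by at most $162W^4n^3A^3\le A^4$. This completes Step 1.

*Step 2: the whole run.* Call time 0 and all tight times $t\ge n$ *checkpoints*. Start a clock at a checkpoint $t_0$, using $Y=X$ if $t_0=0$ and $Y=7KW$ otherwise. Let $t'$ be the next checkpoint, or $\tau+1$ if there is none.

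All times in $[t_0+2n,\,t'-K)$ are interior. By Lemma 6 they form at most $\kappa$ reigns, to which we apply Step 1 in turn. The first $2n$ steps multiply the clock by at most $6nW$. The $K+n$ steps from $t'-K$ to $t'+n$ multiply it by at most $6KW$. Hence, within $36nKW^2A^{4\kappa}Y$ steps of $t_0$, one of the following happens:

1. The run becomes regular with period at most $nA$, by Step 1. This requires $\kappa\ge1$.
2. The beam becomes empty, so the run is regular with period 1.
3. The next checkpoint is reached.

Suppose the third case occurs $S+1$ times in succession. By (1), two of the first $S+1$ positive checkpoints have the same configuration and the same position in the period of the capacities. The run is then regular from the earlier one, with their distance as its period. This distance does not include the stretch that begins at time 0.

In every case, the run is regular from a time at most

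$$36nKW^2A^{4\kappa}(X+7KWS)\le RA^{4\kappa}X,$$

with period at most $RA^{4\kappa}$. Finally, $RA^{4\kappa}\le A^{4\kappa+1}=A_\beta$. ■

### 3.2 Lower Bound

The proof above allows each reign to multiply the elapsed time by the period of a narrower run. We now make this happen, using a small programming model.

**Definition 8 (Marker Machine)** *A marker machine has a finite control, a head at an integer height, and a set of markers, each with an integer height and an integer speed. It starts at height 0 with no markers. Each non-halting control state carries an instruction with a constant $u$. The instruction raises the head by $u$, raises every marker by its speed, and then acts as follows.*

- *move$(u)$ does nothing further.*
- *drop$(u,u')$ creates a marker of speed $u'$ at the height of the head.*
- *test$(u)$ succeeds if a marker is at or below the head, and removes that marker. The next control state depends on the outcome.*

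*The machine is $b$-legal if, throughout its computation, the number of markers is at most $b-1$ and is determined by the control state, and no test finds two markers at or below the head.*

**Lemma 9** *Suppose a $b$-legal machine has $Q$ control states, has constants of magnitude at most $U$, and halts after $T$ instructions. Then there is a state graph with $O(Q)$ states and scores of magnitude at most $4U+2$ on which breadth-first search of width $b$ succeeds at time $3T$.*

**Proof** The graph contains the control states, with the halting states as goals, and a *sink* with no outgoing edges. For each instruction drop$(u,u')$, it contains a three-edge cycle whose scores, starting from a designated entry state, are $4u',0,0$.

We maintain the following invariant after every three steps. One node of the beam ends at the current control state, and its score is four times the height of the head. For each marker, one node ends at the entry of the corresponding cycle, and its score is four times the marker's height. The beam has no other nodes.

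The instruction move$(u)$ is a path to the next control state with scores $4u,0,0$. The instruction drop$(u,u')$ is the same path, with an alternative third edge of score 0 into the entry of its cycle. In both cases there are never more than $b$ candidates, so nothing is pruned.

Now consider test$(u)$ with $r$ markers present, and let $y$ be the new height of the head.

*First step.* The control state has an edge of score $4u+1$ to a new state *yes*, an edge of score $4u+2$ to a new state *no*, and $b-1-r$ edges of score $4u+2$ to the sink. There are $b+1$ candidates, so only the lowest is pruned. If every marker is above the head, the markers score at least $4y+4$, and *yes* is pruned. Otherwise exactly one marker scores at most $4y$, and it is pruned.

*Second step.* The state *no* has one edge, of score $-2$, to a new state *no′*. The state *yes* has an edge of score 0 to a new state *yes′* and $b-r$ edges of score 0 to the sink. If the test failed, there are $r+1\le b$ candidates, and *no′* is kept. If it succeeded, there are $b+1$ candidates. The lowest is *no′*, with score $4y$, so it is pruned.

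*Third step.* An edge of score 0 from *no′* and an edge of score $-1$ from *yes′* lead to the appropriate control states. This restores the invariant. ■

Every pruned node in this construction has strictly the lowest score, so tie-breaking plays no role.

**Theorem 10** *Let $k,L,G\ge1$ be integers and let $b\ge4L+2$. There is a state graph with $O(k^2L^2)$ states and scores of magnitude at most $8kL+4G+2$ on which breadth-first search of width $b$ succeeds, and the returned plan has length at least $G^{k^L}$.*

Figure 1 gives the program. The head approaches a marker very slowly, gaining one unit per recursive call. Meanwhile a faster marker escapes, and it becomes the next one to be approached. Each such stage multiplies the distance by at least the duration of a call. To keep the control small, the return address is stored as the distance between two parallel markers.

```
Wait(ℓ, z, a)      // 1 ≤ a ≤ k;  u_i denotes z + 2(i − k − 1)
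 if ℓ = 0 then
 1   drop(z, z);  move(z − G)
 2   repeat test(z + 1) until it succeeds
 3   return a
 else
 4   drop(z, z);  drop(z − a, z)         // a is now forgotten
 5   drop(u_1, u_1);  move(u_1 − 1)      // creates marker P_1
 6   for i = 1, ..., k
 7       drop(u_i, u_{i+1})              // creates marker P_{i+1}
 8       repeat  i ← Wait(ℓ − 1, u_i, i);  test(u_i + 1)
         until the test succeeds
 9   repeat test(z + 1) until it has succeeded twice
10   repeat test(z + 1) until it succeeds
11   return the number of tests made in line 10
```

Figure 1: A marker machine that takes doubly exponential time.

**Proof** The machine executes Wait$(L,0,1)$ and halts.

Consider a call of Wait$(\ell,z,a)$ made at time $t_0$ and height $y_0$. Its *baseline* is the line $y_0+z(t-t_0)$. Call it *clear* if every existing marker, moving at its own speed, is strictly above the baseline at all times $t>t_0$.

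We prove the following by induction on $\ell$. A clear call lasts at least $T_\ell=G^{k^\ell}$ instructions, ends on its baseline, and returns $a$. It removes exactly the markers that it creates, and none of its tests finds two markers.

Measure heights relative to the baseline. For $\ell=0$, the head leaves a marker at height 0, descends to $-G$, and climbs back with $G$ tests. It never reaches an older marker, so the claim holds.

Let $\ell\ge1$. Line 4 leaves markers that stay at heights $0$ and $-a$. Line 5 takes the head below both and leaves it at distance $x_1=1$ below $P_1$.

Suppose stage $i\le k$ begins with the head below $-a$ and at distance $x_i\ge1$ below $P_i$, which has speed $u_i$. Line 7 preserves this distance and creates $P_{i+1}$, with speed $u_i+2$. Each recursive call in line 8 is clear, for three reasons:

- $P_i$ is strictly above the head and parallel to the new baseline.
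- $P_{i+1}$ is at or above the head and faster than the new baseline.
- All other markers stay at height $-a$ or more. The new baseline starts below $-a$ and descends, since $u_i\le z-2$.

By induction, each call preserves the distance to $P_i$ and increases the distance to $P_{i+1}$ by at least $2T_{\ell-1}$. The test that follows reduces the first distance by one, increases the second by one, and lowers the head relative to our baseline.

Line 8 therefore repeats exactly $x_i$ times and removes only $P_i$. The stage lasts at least $x_iT_{\ell-1}$ instructions and ends with $x_{i+1}\ge x_iT_{\ell-1}$. In particular, stage $k$ lasts at least $T_{\ell-1}^k=T_\ell$ instructions.

Three markers of this call now remain, all of speed $z$ and all above the head. They are $P_{k+1}$, which lies below $-a$, and the markers at $-a$ and $0$. The head climbs one unit per test. Line 9 removes the first two markers. Line 10 removes the third after exactly $a$ tests, leaving the head on the baseline. This completes the induction.

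It remains to bound the size of the machine. The control stores $\ell$, $z$, a position in the program, and one integer of size at most $k+1$. This integer is $a$, $i$, or the count in line 9 or 10.

No call stack is needed. When a call with parameters $\ell-1$ and $z'$ returns $i$, its caller is at line 8 with parameters $\ell$ and $z'-2(i-k-1)$. Since $-2kL\le z\le0$, there are $O(k^2L^2)$ control states, and all constants have magnitude at most $2kL+G$.

Each suspended caller holds exactly four markers. The number of markers is thus determined by the control state and is at most $4L+1\le b-1$. The machine is $b$-legal, and Lemma 9 applies. ■

### 3.3 Narrow Beams

Theorem 10 needs width at least 6. Superpolynomial horizons begin earlier, at width 3 exactly.

**Theorem 11** *For $b\le2$, $H_{\rm BR}(n,W,b)=O(n^5W)$. For $b\ge3$ and $W\ge n$, $H_{\rm BR}(n,W,b)\ge2^{\Omega(n)}$.*

**Proof** Let $b\le2$. Call a time $t\ge1$ a *reset* if all nodes of $B_t$ have the same parent. Time 1 is a reset. At a reset, the end state of the parent determines the configuration, so a successful search has at most $n$ resets.

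At any other time, the beam consists of the best child of each of two parents. Both walks therefore follow a fixed edge out of each state until the next reset. After $n$ steps, their pair of end states has a period of at most $n^2$, and their score difference changes by a fixed integer $\Delta$ per period.

Whether a reset occurs depends only on the two states, the fixed lexicographic order of the two walks, and their score difference. Once the difference exceeds $2W$ in magnitude, only its sign matters. If $\Delta=0$, all periods behave alike. Otherwise the difference is $O(n^2W)$ in the first period, so all periods after the first $O(n^2W)$ behave alike. The next reset or success therefore comes within $O(n^4W)$ steps or never, which proves the first claim.

For $b\ge3$, use the following machine. It executes drop$(3,3)$ and move$(2)$. Then, for $i=1,\dots,k$, it executes drop$(3i,3i+3)$ and repeats test$(3i+1)$ until the test succeeds.

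At most two markers are present. Each test brings the head one unit closer to the older marker and leaves it two units further from the newer one. Stage $i$ therefore makes $2^{i-1}$ tests. The control and the constants have size $O(k)$, so Lemma 9 gives the second claim. ■

## 4. Best-First Beam Search

In breadth-first search, a node far above the others can circle on its own while the lower nodes compute. Best-first search expands only the top node, which rules this out.

### 4.1 Upper Bound

**Theorem 12** *Let $N=(n(nW+1)+1)^b$. Then $H_{\rm BST}(n,W,b)\le N+N^2=(nW)^{O(b)}$.*

**Proof** Consider a search that succeeds at time $T$. Let $v_t$ be the highest ranked node of $B_t$, and let $\sigma_t$ be its score. For $s<t$, say that $t$ is *above* $s$ if $\sigma_{t'}>\sigma_s$ for all $s<t'\le t$. Call $(s,t)$ a *climb* if, in addition, $v_s$ and $v_t$ end in the same state.

Suppose no climb has ended by time $t\ge1$. Let $s_1<\dots<s_r=t$ consist of $t$ and the times that $t$ is above. Each is above the earlier ones, so the corresponding end states are distinct and $r\le n$.

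The time $s_1$ is the last minimizer of $\sigma$ on $[0,t]$, and $s_{i+1}$ is its last minimizer on $(s_i,t]$. Hence $\sigma_{s_{i+1}}\le\sigma_{s_i+1}\le\sigma_{s_i}+W$, and so $\sigma_t\le\sigma_{s_1}+(n-1)W$. Every node of $B_t$ is a child of an expanded node and thus scores at least $\sigma_{s_1}-W$. The spread of $B_t$ is therefore at most $nW$.

Configurations do not repeat before success. By (1), either $T\le N$ or there is a climb $(s,t)$ with $t\le N$.

Suppose there is such a climb. All nodes of $B_{s+1},\dots,B_t$ that score more than $\sigma_s$ descend from $v_s$, and lower nodes cannot displace them. Which of these extensions of $v_s$ are kept and expanded thus depends only on the end state of $v_s$. The same expansions are then repeated from $v_t$, and so on forever. They occur in rounds of $t-s\le N$ steps, with scores rising by $\sigma_t-\sigma_s$ per round.

Let $x$ be the top score at the start of a round. Every node generated from then on scores at least $x-W$, so lower nodes have no effect on which of them are kept. Consider the configuration of the part of the beam with scores in $[x-W,x]$. It determines whether a goal enters the beam during this round, and it determines the corresponding configuration for the next round. There are at most $N$ such configurations, so success comes within $N$ rounds. ■

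### 4.2 Lower Bound

**Theorem 13** *Let $p_1,\dots,p_r$ be distinct primes, let $b\ge2r+1$, and let $W\ge4\max_ip_i+3$. Then $H_{\rm BST}(r+4,W,b)\ge p_1\cdots p_r$.*

**Proof** The states are a start state, a sink, a goal, a state $q_0$, and states $q_1,\dots,q_r$. Choose positive integers $d_1,\dots,d_r$ with sum $b-r-1$. The edges are as follows.

- For $i\ge1$, the state $q_i$ has a loop of score $-4p_i$ and $d_i$ edges of score $2-4p_i$ to the sink.
- The state $q_0$ has a loop of score $-4$, has $b-r-2$ edges of score $1-W$ to the sink, and has an edge of score $-W$ to the goal.
- The start state has an edge of score $-3$ to $q_0$ and a copy of every edge out of $q_1,\dots,q_r$.

After the first expansion, the search proceeds in rounds $j=1,2,\dots$. At the start of round $j$ the beam is full. It has one node at $q_0$, with score $1-4j$. For each $i$, it has one node at $q_i$, with score $-4p_i\lceil j/p_i\rceil$, and $d_i$ sink nodes that score two more.

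First, the sink nodes for those $i$ with $p_i\mid j$ are expanded and vanish. This frees $\sum_{p_i\mid j}d_i$ places.

Next, the node at $q_0$ is expanded and replaced by its child along the loop. Its other children rank below all the remaining nodes, with the goal last, and they fill the free places. The goal enters exactly when $b-r-1$ places are free, that is, when every $p_i$ divides $j$.

If the goal does not enter, the nodes at $q_i$ with $p_i\mid j$ are expanded. By the choice of $W$, their children displace the sink nodes just added, which gives the beam for round $j+1$. The search therefore succeeds in round $p_1\cdots p_r$. ■

**Proof of Theorem 2** The upper bounds follow from Theorems 4 and 12, since $\kappa\le n$ and $b\le n\le W$.

For the breadth-first lower bound, apply Theorem 10 with $L=\lfloor(b-2)/4\rfloor\ge b/9$, $G=\lfloor W/8\rfloor$, and $k=\lfloor\epsilon\sqrt n/L\rfloor$, where $\epsilon>0$ is a small absolute constant. For large $n$, the graph has at most $n$ states and scores of magnitude at most $W$. Since $k=\Omega(n^{1/6})$, we have $G^{k^L}=W^{n^{\Omega(b)}}$.

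For the best-first lower bound, apply Theorem 13 with $r=\lfloor(b-1)/2\rfloor$ primes from $[W/10,W/5]$. For large $n$ these exist, by the prime number theorem. ■

Figure 2 collects the results.

| Search | Features | Width | Horizon |
|---|---|---|---|
| either | current state only | any | at most $(n+1)^b$ |
| best-first | summed along paths | $6\le b\le n^{1/3}$ | $W^{\Theta(b)}$ |
| breadth-first | summed along paths | $b\le2$ | $O(n^5W)$ |
| breadth-first | summed along paths | $b\ge3$ | at least $2^{\Omega(n)}$ |
| breadth-first | summed along paths | $6\le b\le n^{1/3}$ | $W^{n^{\Theta(b)}}$ |

Figure 2: Horizons on $n$ states with integer edge scores of magnitude at most $W\ge n$.

## 5. Application to Automated Planning

We now relate these bounds to the quality of returned plans and to the learning problem.

### 5.1 Plan Length

Xu et al. (2009) observe that wider beams usually, though not always, give shorter plans. The worst case moves sharply in the other direction. With $k=G=2$, Theorem 10 gives a graph with $O(b^2)$ states and scores of size $O(b)$ on which the returned plan has length $2^{2^{\Omega(b)}}$. The shortest plan has length $O(b^2)$.

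The ranking function in this example can be very simple. Subtracting a constant from all edge scores does not affect breadth-first search, so we may take the score to be the negative of a sum of positive action costs.

The example also survives the practice of keeping only one candidate per end state. Markers that are present together were created by different control states and so lie on different cycles. After splitting the sink into $b$ copies, no two candidates share an end state.

Theorem 4 also shows when the double exponential cannot occur. A strongly connected graph that is not a single cycle has no isolated cycles. In that case $\kappa=0$, and the horizon is $(nbW)^{O(b)}$. This covers domains with reversible actions, such as Blocksworld.

### 5.2 Consistency Without a Horizon

The consistency problems of Xu et al. (2009) limit the search by target paths or by an explicit horizon. For bounded weights, both limits can be removed.

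**Corollary 14** *Given state graphs, a width $b$ in unary, and a bound $U$ in binary, consider whether some $w\in\{-U,\dots,U\}^m$ makes beam search succeed on all the graphs. For breadth-first search, this problem is in EXPSPACE, and it is in PSPACE for each fixed $b$. For best-first search it is in PSPACE, even if states are bit strings whose outgoing edges and features are computed in polynomial time. The same bounds hold for checking a single rational $w$.*

**Proof** Try each $w$ in turn, and simulate each search for the number $H$ of steps given by Theorem 4 or Theorem 12. Between steps, it suffices to store a counter and the lexicographically ordered list of end states and scores. This takes $O(b\log(nWH))$ bits.

For breadth-first search, $\log H=O(b(4n+1)^b\log(nbW))$. For best-first search, $\log H=O(b\log(nW))$, which is polynomial even when $n$ and $W$ are exponential in the input size. ■

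## 6. Summary and Future Work

We have bounded the time that a successful beam search can take under a linear ranking function with features summed along paths. Breadth-first trajectories always become periodic up to drift, but the time needed can be doubly exponential in the width, and so can the length of the returned plan. Best-first search needs only a singly exponential horizon.

Several gaps remain. For fixed $b$, the exponent of $W$ in the breadth-first horizon lies between roughly $n^{b/8}$ and $n^b$, and we have not determined the constant. Our doubly exponential examples grow with the width, so they do not settle how fast the success time can grow with $b$ on one fixed graph. We have proved no hardness result matching the EXPSPACE bound of Corollary 14. Finally, the upper bounds rely on integer scores and say nothing about irrational weights.
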